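\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[margin=.7in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\lest}{\leq_{\mathrm{st}}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\qmin}{\underline{q}}

\title{How Much Redundancy Is Best When $k$ Servers Must Respond?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A request that needs answers from any $k$ of $n$ servers can be sent to more than $k$ of them, the surplus being cancelled once $k$ have answered. The main theorem of Shah, Lee and Ramchandran says that sending every request to all servers is optimal when service is memoryless. For heavier service times (``heavy-everywhere'', or new-worse-than-used), optimality is known when $k=1$.

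We treat heavy-everywhere service for every $k$ and every arrival sequence, in their first-come-first-served model with independent, continuously distributed service times and free cancellation. With a central buffer, sending to all is always at least as good as using no redundancy, even if the servers differ. With identical servers and either central or distributed buffers, it is at least as good as every adaptive policy once it is given $n-1$ extra servers. If the service tail is log-convex, $k-1$ extra servers suffice, and so does a speed-up of $n/(n-k+1)$. For general heavy-everywhere service some allowance is unavoidable. We give an example in which a fixed degree of $3n/4$ beats sending to all, and we show that with distributed buffers neither $(1-\varepsilon)n$ extra servers nor any constant speed-up suffices in general. Our method also gives a complete proof of optimality for memoryless service, whose original proof has a gap.
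\end{abstract}

\section{Introduction}
A file stored with an $(n,k)$ erasure code can be read from any $k$ of $n$ servers. A reader may contact more than $k$ servers and cancel the outstanding reads as soon as $k$ have returned. Such \emph{redundant requests} protect the reader from a slow server, but they occupy servers that other readers are waiting for.

Shah, Lee and Ramchandran~\cite{SLR} asked which effect wins. Their main result~\cite[Theorem~2]{SLR} is that, for memoryless service and free cancellation, contacting all $n$ servers minimizes the average latency for every $k$ and every arrival process. We call this policy \emph{send-to-all}. For the larger class of heavy-everywhere distributions, they assume both $k=1$ and fully utilized servers~\cite[Theorem~3]{SLR}, and they report simulations suggesting that neither assumption is needed. For $k=1$ the load assumption is indeed unnecessary, by a theorem of Koole and Righter~\cite{KR}.

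This paper treats heavy-everywhere service with general $k$ at all loads. We keep the model of~\cite{SLR} with no cancellation cost, and assume continuous service distributions. The answer has three parts. First, with a central buffer, send-to-all is never worse than using no redundancy. Second, for identical servers, it matches every other policy after an explicit increase in the number or speed of its servers. For log-convex tails, which include mixtures of exponentials, the relative increase tends to zero with $k/n$. Third, exact optimality, which the simulations suggested, is false for heavy-everywhere service. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|c|}
\hline
Service & Buffers & Competitor & Send-to-all is & Theorem \#\\
\hline\hline
heavy-everywhere & centralized & no redundancy & at least as good & \ref{thm:nored}\\
heavy-everywhere & either & any policy & at least as good with $2n-1$ servers & \ref{thm:main}, \ref{thm:dist}\\
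log-convex & either & any policy & at least as good with $n+k-1$ servers & \ref{thm:main}, \ref{thm:dist}\\
log-convex & either & any policy & at least as good at speed $n/(n-k+1)$ & \ref{thm:main}, \ref{thm:dist}\\
memoryless & either & any policy & at least as good (stated in~\cite{SLR}) & \ref{thm:main}, \ref{thm:dist}\\
\hline
heavy-everywhere & centralized & degree $3n/4$ & worse & \ref{thm:fixed}\\
heavy-everywhere & distributed & periodic policy & worse, even with $(2-\varepsilon)n$ servers & \ref{thm:sharp}\\
heavy-everywhere & distributed & periodic policy & worse, even at any given constant speed & \ref{thm:sharp}\\
\hline
\end{tabular}
\caption{The first five rows hold for all $n$, $k$ and arrival sequences. The last three are counterexamples with particular distributions, large $n$ and $k$, and simultaneous arrivals. Competitors have $n$ servers of unit speed. Servers are identical except in the first row.}
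\label{tab}
\end{table}

Section~\ref{sec:lit} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:results} give the model and results for a centralized buffer, and Sections~\ref{sec:dmodel} and~\ref{sec:dresults} do so for distributed buffers. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:dist} collects facts about the distributions, and Appendix~\ref{app:proofs} contains the proofs.

\section{Related Literature}\label{sec:lit}
For $k=1$ and new-worse-than-used service, Koole and Righter~\cite{KR} show that full replication stochastically minimizes the number of requests in the system at all times; see also~\cite{KRW}. Anton, Righter and Verloop~\cite{ARV} extend this to several request classes, and Raaijmakers and Borst~\cite{RB} compare stability regions. Sun et al.~\cite{SZ} study coded downloads, but their result for this class of distributions again requires $k=1$. Sun, Koksal and Shroff~\cite{SKS} allow several tasks per request; each task is replicated separately and all must finish, so theirs is not a $k$-out-of-$n$ model. Our proof of Theorem~\ref{thm:nored} uses the device, familiar from~\cite{KR,SLR}, of coupling a fresh job with the remainder of an older one.

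For general $k$, Joshi, Liu and Soljanin~\cite{JLS} bound the latency of send-to-all by that of a single-server queue, a bound we use below. Joshi, Soljanin and Wornell~\cite{JSW} treat general service times. They bound the mean work per request, which decides comparisons in heavy traffic, and they identify log-convexity as favourable to redundancy. Stolyar~\cite{Sto} and Zubeldia~\cite{Zub} study many-server limits, and~\cite{Sto} describes memoryless service with cancellation as water-filling. Gao, Iravani and Perry~\cite{GIP} study the stability of send-to-all with heterogeneous memoryless servers. We know of no earlier latency comparison between policies in this model that covers $k>1$, heavy-everywhere service and all loads.

Two classical ideas enter the proof of Theorem~\ref{thm:main}. One is the comparison of workload vectors by majorization~\cite{Dal,MOA}. The other is that serving the least-served job first is optimal under a decreasing hazard rate~\cite{RS}. We prove the form we need in Lemma~\ref{lem:game}.

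The proof of Theorem~2 in the arXiv version of~\cite{SLR} rests on a sample-path inequality that can fail (Example~\ref{ex}), and the distributed result there is deduced from that theorem. We therefore use neither, and we prove their optimality assertions afresh.

\section{System Model: Centralized Buffer}\label{sec:model}
There are $n$ servers, initially idle. Requests, called \emph{batches}, arrive at arbitrary times $0\le a_1\le\dots\le a_M$. Random arrival times are assumed independent of the service times, and we condition on them. Batch $j$ consists of $r_j$ \emph{jobs}, where $k\le r_j\le n$ is its \emph{request-degree}. The jobs wait in a common buffer. A free server takes a job from the oldest waiting batch on which it has not yet worked. A batch departs when $k$ of its jobs have finished, and its other jobs are then removed at no cost.

The job of batch $j$ needs time $X_{ij}>0$ on server $i$. The $X_{ij}$ are independent and have continuous distribution functions. Except in Theorem~\ref{thm:nored}, they are all distributed as one variable $X$. We write $X_{k:N}$ for the $k$th smallest of $N$ independent copies of $X$, and $\lest$ for the usual stochastic order.

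Let $W_{ij}$ be the time at which server $i$ is through with batches $1,\dots,j$, with $W_{i0}=0$. Batch $j$ goes to the set $S_j$ of the $r_j$ servers with the smallest $W_{i,j-1}$, ties being broken by index. Thus the server that has been idle longest goes first; for identical servers this convention does not affect any latency distribution. For $i\in S_j$ put $B_{ij}=\max(W_{i,j-1},a_j)$. The departure time $D_j$ of batch $j$ and the time $\ell_{ij}$ that server $i\in S_j$ spends on it satisfy
\begin{equation}\label{eq:rec}
D_j=k\text{th smallest of }(B_{ij}+X_{ij})_{i\in S_j},\qquad
\ell_{ij}=\min\{X_{ij},(D_j-B_{ij})^+\},\qquad W_{ij}=B_{ij}+\ell_{ij}.
\end{equation}
For $i\notin S_j$ we have $\ell_{ij}=0$ and $W_{ij}=W_{i,j-1}$. The latency of batch $j$ is $D_j-a_j$, and the \emph{average latency} is $M^{-1}\sum_jE[D_j-a_j]$. Batches may overtake each other, so we write $D_{(m)}$ for the time of the $m$th departure.

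A \emph{policy} chooses $r_j$ using all the arrival times, the service times of batches $1,\dots,j-1$, and independent randomness. This includes every rule that looks at the state of the system when batch $j$ arrives. \emph{No redundancy} means $r_j=k$ for all $j$, and send-to-all means $r_j=n$ for all $j$.

A star marks quantities under send-to-all, with $D^*_0=0$. Induction on~\eqref{eq:rec} shows that
\begin{equation}\label{eq:star}
W^*_{ij}\le D^*_j\ \text{ for all $i$, with equality for at least $n-k+1$ servers.}
\end{equation}
Indeed, if this holds for $j-1$, then at least $n-k+1$ servers share the largest start time $\max(D^*_{j-1},a_j)$, so $D^*_j$ exceeds every start time. It follows that batches depart in order and that, as in~\cite{JLS},
\begin{equation}\label{eq:split}
D^*_j\le\max(D^*_{j-1},a_j)+\big(k\text{th smallest of }(X_{ij})_{i}\big).
\end{equation}

\begin{example}\label{ex}
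Let $n=4$ and $k=2$, and let two batches arrive at time $0$. Give each server a memoryless timer, and suppose the timers expire in the order $1,4,2,2$. With degree $3$, servers $1,2,3$ start the first batch and server $4$ starts the second. Server $1$ finishes and joins the second batch. Server $4$ finishes its job. Server $2$ then completes the first batch, takes the last job of the second, and completes that batch too. With degree $4$, servers $1$ and $4$ complete the first batch. The next two expirations are both at server $2$, so the second batch remains. Hence, contrary to the claim in the proof of~\cite[Theorem~2]{SLR}, send-to-all can fall behind when the two systems share their timers.
\end{example}

\section{Analytical Results for the Centralized Buffer Setting}\label{sec:results}
Let $H(x)=-\log P(X>x)$ be the cumulative hazard of $X$.

\begin{definition}[Heavy-everywhere distribution~\cite{SLR}]
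$X$ is heavy-everywhere if $H$ is finite and subadditive. Equivalently, $P(X>x+y\mid X>y)\ge P(X>x)$ for all $x,y\ge0$.
\end{definition}

\begin{definition}[Log-convex tail]
$X$ has a log-convex tail if $H$ is finite and concave.
\end{definition}

The second class is contained in the first. It includes mixtures of exponentials and Weibull distributions of shape at most one. Our first result says that full redundancy never increases the average latency relative to no redundancy.

\begin{theorem}[heavy-everywhere service, general $k$, any load]\label{thm:nored}
Let each server have its own heavy-everywhere service distribution. For all $1\le k\le n$ and all arrival times, send-to-all and the centralized system with no redundancy can be coupled so that, almost surely, $D^*_m\le D_{(m)}$ for every $m$.
\end{theorem}

To compare with all policies, we let send-to-all use $N\ge n$ servers of speed $s>0$, so that its service times are distributed as $X/s$. The competitor keeps $n$ servers of unit speed, and $k$ is the same in both systems.

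\begin{theorem}[general $k$, any load, any policy]\label{thm:main}
Let the service times be i.i.d., and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $X$ is heavy-everywhere and $s\,(N-n+1)\ge n$;
\item[(b)] $X$ has a log-convex tail and $s\,(N-k+1)\ge n$;
\item[(c)] $X$ is memoryless, $N=n$ and $s=1$.
\end{enumerate}
Then $D^*_m\lest D_{(m)}$ for every arrival sequence, every policy and every $m$.
\end{theorem}

At equal speed, $2n-1$ servers suffice in case (a) and $n+k-1$ in case (b). Case (b) also allows $N=n$ with $s=n/(n-k+1)$. Case (c) is the optimality assertion of~\cite[Theorem~2]{SLR}. These comparisons control more than the mean, which bears on the question about latency tails raised in~\cite{SLR}.

\begin{corollary}[occupancy and convex latency costs]\label{cor:convex}
In the setting of Theorem~\ref{thm:nored} or~\ref{thm:main}, the number of batches present at any given time is stochastically no larger under send-to-all. Moreover, for every nondecreasing convex $f:[0,\infty)\to[0,\infty)$,
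\[
\sum_{j=1}^M Ef(D^*_j-a_j)\le\sum_{j=1}^M Ef(D_j-a_j).
\]
\end{corollary}

For Poisson arrivals we also get a guarantee with no extra resources.

\begin{corollary}[log-convex service, Poisson arrivals, equal resources]\label{cor:poisson}
Let $X$ have a log-convex tail, and let arrivals be Poisson of rate $\lambda$. Suppose that $\rho=\lambda EX_{k:n}<1$ and $EX_{k:n}^2<\infty$, and put $\theta=(n-k+1)/n$. As $M\to\infty$, the upper limit of the average latency of send-to-all is at most
\[
\frac{1-\theta\rho}{\theta^2(1-\rho)}
\]
times the lower limit of the average latency of any policy on the same $n$ servers.
\end{corollary}

The factor tends to $1$ as $k/n\to0$ with $\rho$ fixed. The next result shows that Theorem~\ref{thm:nored} does not extend from degree $k$ to all fixed degrees, and that case (c) above does not extend to heavy-everywhere service.

\begin{theorem}[heavy-everywhere service, an intermediate degree can win]\label{thm:fixed}
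There exist $n$, $k<3n/4$, $M$ and a heavy-everywhere distribution such that, when $M$ batches arrive at time $0$, the fixed request-degree $3n/4$ has strictly smaller average latency than the request-degree $n$.
\end{theorem}

The distribution is a small perturbation of an exponential. Restarting a job helps at most ages, but not at the ages at which send-to-all typically cancels. The lower degree cancels at less regular ages and gains from this.

\section{System Model: Distributed Buffers}\label{sec:dmodel}
Now every server has its own first-come-first-served buffer. When batch $j$ arrives, the policy chooses the set $S_j$ itself, subject only to $|S_j|\ge k$. It may use the same information as before. The recursion~\eqref{eq:rec} is unchanged, and so is send-to-all. A centralized policy is the special case in which $S_j$ consists of the servers with the smallest $W_{i,j-1}$.

\section{Analytical Results for the Distributed Buffers Setting}\label{sec:dresults}
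\begin{theorem}[general $k$, any load, any distributed policy]\label{thm:dist}
Theorem~\ref{thm:main}, its consequences in Corollary~\ref{cor:convex}, and Corollary~\ref{cor:poisson} hold against every distributed policy.
\end{theorem}

In this setting the factor $2$ in the number of servers is the best possible for heavy-everywhere service, and no constant speed-up can replace the extra servers.

\begin{theorem}[heavy-everywhere service, the allowance is necessary]\label{thm:sharp}
Fix either (a) $\nu\in[1,2)$ and $s=1$, or (b) $\nu=1$ and any $s\ge1$. There exist a number $M$ and arbitrarily large $k$ such that the following holds with $n=k^2$ and a suitable heavy-everywhere distribution. When $M$ batches arrive at time $0$, some deterministic periodic choice of the sets $S_j$, on $n$ servers of unit speed, has strictly smaller average latency than send-to-all on $\lfloor\nu n\rfloor$ servers of speed $s$.
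\end{theorem}

Here $k/n\to0$, so log-convexity cannot be weakened to the heavy-everywhere property in Theorem~\ref{thm:dist} with the allowance of case (b).

\section{Conclusions and Open Problems}\label{sec:concl}
When several servers must respond and service is heavy-everywhere, send-to-all is at least as good as no redundancy with a central buffer, but it need not be the best policy. For log-convex tails it is optimal up to $k-1$ servers. We have not settled the following questions.
\begin{itemize}
\item Is any allowance needed for log-convex tails? Our counterexamples are not log-convex, and we do not claim that $k-1$ is the least possible.
\item Does Theorem~\ref{thm:nored} hold against distributed policies without redundancy?
\item How small can $n$ and $k$ be in Theorem~\ref{thm:fixed}? Our construction needs both to be very large.
\item What changes when cancellation has a cost, or when servers may reorder their jobs?
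\end{itemize}

\begin{thebibliography}{99}
\bibitem{SLR} N.~B. Shah, K.~Lee and K.~Ramchandran, ``When do redundant requests reduce latency?'' arXiv:1311.2851, 2013.
\bibitem{KR} G.~Koole and R.~Righter, ``Resource allocation in grid computing,'' \emph{J. Scheduling}, vol.~11, 2008.
\bibitem{KRW} Y.~Kim, R.~Righter and R.~Wolff, ``Job replication on multiserver systems,'' \emph{Adv. Appl. Probab.}, vol.~41, 2009.
\bibitem{ARV} E.~Anton, R.~Righter and I.~M. Verloop, ``Efficient scheduling in redundancy systems with general service times,'' arXiv:2206.10164.
\bibitem{RB} Y.~Raaijmakers and S.~Borst, ``Achievable stability in redundancy systems,'' arXiv:2008.03478.
\bibitem{SZ} Y.~Sun, Z.~Zheng, C.~E. Koksal, K.-H. Kim and N.~B. Shroff, ``Provably delay efficient data retrieving in storage clouds,'' arXiv:1501.01661.
\bibitem{SKS} Y.~Sun, C.~E. Koksal and N.~B. Shroff, ``On delay-optimal scheduling in queueing systems with replications,'' arXiv:1603.07322.
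\bibitem{JLS} G.~Joshi, Y.~Liu and E.~Soljanin, ``Coding for fast content download,'' in \emph{Proc. Allerton Conf.}, 2012.
\bibitem{JSW} G.~Joshi, E.~Soljanin and G.~Wornell, ``Efficient redundancy techniques for latency reduction in cloud systems,'' \emph{ACM Trans. Model. Perform. Eval. Comput. Syst.}, vol.~2, 2017.
\bibitem{Sto} A.~L. Stolyar, ``Parallel server systems with cancel-on-completion redundancy,'' arXiv:2105.14143.
\bibitem{Zub} M.~Zubeldia, ``Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns,'' arXiv:1910.09602.
\bibitem{GIP} C.~Gao, S.~Iravani and O.~Perry, ``Stability of fork-join systems with redundancy and heterogeneous servers,'' arXiv:2609.09237.
\bibitem{Dal} D.~J. Daley, ``Certain optimality properties of the first-come first-served discipline for G/G/s queues,'' \emph{Stochastic Process. Appl.}, vol.~25, 1987.
\bibitem{MOA} A.~W. Marshall, I.~Olkin and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.
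\bibitem{RS} R.~Righter and J.~G. Shanthikumar, ``Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures,'' \emph{Probab. Engrg. Inform. Sci.}, vol.~3, 1989.
\end{thebibliography}

\appendices
\section{Heavy-everywhere distributions}\label{app:dist}
Any continuous, nondecreasing, unbounded, subadditive function that vanishes at $0$ is the cumulative hazard of a heavy-everywhere distribution. Our counterexamples use multiples of the following two.

\begin{proposition}\label{prop:haz}
Let $0<\sigma\le1/100$ and $0<\eta<1$. Put $\mathcal W=\bigcup_{m=0}^\infty[m(1-13\sigma),\,m(1+13\sigma)]$ and
\[
\omega(x)=\min\{\sigma,\tfrac12\operatorname{dist}(x,\mathcal W)\},\qquad
G(x)=\lfloor x\rfloor+\min\{1,(x-\lfloor x\rfloor)/\eta\}.
\]
Both $x+\omega(x)$ and $G(x)$ are continuous, nondecreasing and subadditive on $[0,\infty)$. Both vanish at $0$ and are at least $x$, and the first is strictly increasing.
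\end{proposition}

\begin{IEEEproof}
The set $\mathcal W$ is closed under addition, so the distance to it is subadditive, and hence so is $\omega$. Also $\omega$ is $\frac12$-Lipschitz. Next, $\eta G(x)$ is the measure of the part of $[0,x]$ that lies in $\bigcup_{m\ge0}[m,m+\eta]$, and no interval of length $x$ contains more of this set. So $G$ is subadditive. The other assertions are immediate.
\end{IEEEproof}

\section{Proofs}\label{app:proofs}
Example~\ref{ex} shows that shared timers do not compare send-to-all with a general policy. We use three arguments instead. For Theorem~\ref{thm:nored}, we show that sharing completions does work against no redundancy, for a combinatorial reason. For Theorems~\ref{thm:main} and~\ref{thm:dist}, we fix a time $t$, merge each batch that misses $t$ with the next batch that meets it, and bound the work in each merged block. For the counterexamples, we track the hazard that each batch accumulates.

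\subsection{Proof of Theorem~\ref{thm:nored} (comparison with no redundancy)}
\emph{Packing a word.} Read a word over $\{1,\dots,n\}$ letter by letter. Put each letter into the first of the boxes $1,2,\dots$ that has fewer than $k$ letters and does not already contain it. Each box that is not full contains all the letters of the next, so the boxes fill in order.

Let $\pmin$ be the number of full boxes. Let $p_i$ be the larger of $\pmin$ and the index of the last box containing $i$, so that the next letter $i$ goes into box $p_i+1$. Reading $i$ adds one to $p_i$ and then raises every coordinate of $p$ to at least the $k$th largest. This map is monotone and commutes with adding a constant to all coordinates. At least $n-k+1$ coordinates equal $\pmin$. When a box fills, the $n-k$ coordinates outside it rise by one, so
\begin{equation}\label{eq:count}
\textstyle\sum_ip_i=(\text{number of letters read})+(n-k)\pmin.
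\end{equation}

Consider the system with no redundancy, in which no job is ever removed. Let $\mathsf c$ list the servers in the order of their job completions up to the present time; completions are almost surely distinct. Let $p,\pmin$ describe the packing of $\mathsf c$, and let $q,\qmin$ describe the packing of the word $12\cdots n\,\mathsf c$.

View each letter of the second word as a \emph{reservation}, made by a server at time $0$ or at one of its completions, for its next job. Box $j$ of this packing is exactly $S_j$. To see this by induction on $j$, note that the first reservation of server $i$ not placed in boxes $1,\dots,j-1$ is made at time $W_{i,j-1}$, and box $j$ takes the $k$ earliest of these. At any time, the latest reservation of each server is unfinished and all its earlier ones are finished.

\begin{lemma}\label{lem:word}
At all times, (i) at most $\pmin$ batches have departed, and (ii) if server $i$ is busy, then batch $p_i+1$ has arrived.
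\end{lemma}

\begin{IEEEproof}
Write $n=bk+z$ with $b\ge1$ and $0\le z<k$. After the prefix $12\cdots n$, every $q_i$ is $b$ or $b+1$. By monotonicity, at all later times
\begin{equation}\label{eq:sand}
p_i+b\le q_i\le p_i+b+1,\qquad \pmin+b\le\qmin\le\pmin+b+1.
\end{equation}

(i) Call a box of the second packing \emph{pending} if it is full and holds an unfinished reservation. The number of departures is $\qmin$ minus the number of pending boxes. A server with $q_i=\qmin$ has its latest reservation in a full box, which is therefore pending.

Suppose $\qmin=\pmin+b$. At least $n-k+1>(b-1)k$ servers have $q_i=\qmin$, so at least $b$ boxes are pending, as required.

Suppose $\qmin=\pmin+b+1$. By~\eqref{eq:count}, $\sum_i(q_i-p_i)=nb+n-k+z$. So exactly $k-z$ servers have $q_i-p_i=b$. We claim that all of them lie in box $\qmin$.

Consider the letter that filled this box; it belongs to $\mathsf c$, since $\qmin>b$. Just after it was read, $\pmin$ already had its present value, by~\eqref{eq:sand}. A server $i$ outside the box had $q_i=\qmin-1$ just before, and hence $p_i\le\pmin$. Just after, it therefore had $p_i=\pmin$ and $q_i=\qmin$, a difference of $b+1$. No box of either packing has filled since, so the differences have not changed. This proves the claim.

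Let $U=\{i:p_i=\pmin\}$. By~\eqref{eq:sand}, each $i\in U$ has $q_i=\qmin$ and difference $b+1$. By the claim, box $\qmin$ contains at most $z$ members of $U$. It contains at least one, because $|U|+k>n$, so it is pending. At least $n-k+1-z>(b-1)k$ members of $U$ lie outside it, and they make at least $b$ other boxes pending. So at least $b+1$ boxes are pending, as required.

(ii) If $p_i=\pmin$, then at least $k\pmin$ jobs have finished and another is in service, so more than $\pmin$ batches have arrived. If $p_i>\pmin$, then the latest completion of server $i$ went into box $p_i$ of the first packing. By~\eqref{eq:sand}, the reservation made at that moment went into a box of index at least $p_i+b\ge p_i+1$. This is the batch that $i$ is serving, so batch $p_i+1$ has arrived.
\end{IEEEproof}

\emph{The coupling.} While server $i$ is busy, say that it also works on the \emph{shadow job} $(i,p_i+1)$. A shadow job ends when the real job finishes or when its box in the first packing fills. In the latter case, if the real job continues, the next shadow job starts at once. No shadow job starts twice. By Lemma~\ref{lem:word}(ii), the start time $\hat B_{ij}$ of shadow job $(i,j)$ is at least $a_j$.

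Let $U_{ij}$ be independent uniform variables, and let $X^*_{ij}$ be the $U_{ij}$-quantile of the service distribution of server $i$. Generate the system with no redundancy as follows. At time $\hat B_{ij}$, when the real job on server $i$ has some age $y\ge0$, draw its remaining time afresh as the $U_{ij}$-quantile of the residual distribution at age $y$. Discard any earlier draw for that job.

The time $\hat B_{ij}$ is determined by the arrivals and the completions seen so far, and $U_{ij}$ has not been used before. All that has been seen of a discarded draw is that it has not expired. So, given the observed history, the running jobs always have independent remaining times with the correct residual distributions, and the system has its correct law. By the heavy-everywhere property, the time drawn at $\hat B_{ij}$ is at least $X^*_{ij}$.

Run send-to-all with the independent service times $X^*_{ij}$. Let $\hat D_j$ be the time at which box $j$ of the first packing fills, and $\hat W_{ij}$ the time at which $p_i$ reaches $j$, with $\hat W_{i0}=0$. Lemma~\ref{lem:word}(i) gives $\hat D_j\le D_{(j)}$. We show by induction on $j$ that $W^*_{ij}\le\hat W_{ij}$ for all $i$ and that $D^*_j\le\hat D_j$.

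Each of the $k$ servers in box $j$ has $\hat B_{ij}\ge\max(\hat W_{i,j-1},a_j)\ge B^*_{ij}$. Hence
\[
W^*_{ij}\le B^*_{ij}+X^*_{ij}\le\hat W_{ij}\le\hat D_j,
\]
and so $D^*_j\le\hat D_j$. Every other server has $W^*_{ij}\le D^*_j\le\hat D_j=\hat W_{ij}$, by~\eqref{eq:star}. This completes the induction and the proof.\hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:dist} and the corollaries (comparison with any policy)}
We work with a distributed policy, which covers the centralized case.

\emph{Blocks.} Fix $t\ge0$. Call batch $j$ \emph{timely} if $D_j\le t$. Cut the sequence of batches after each timely one. This gives \emph{blocks} $1,2,\dots$, padded with empty blocks if necessary. A block is \emph{complete} if it ends with a timely batch. Thus $D_{(m)}\le t$ if and only if blocks $1,\dots,m$ are complete.

Let $\mathcal F_j$ be generated by the policy's randomness and the service times of batches $1,\dots,j$. The index at which block $g$ ends (taken as $M$ for an empty block) is a stopping time. Let $\mathcal G_g$ be the $\sigma$-field at that time, and let $\mathcal G_0=\mathcal F_0$.

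The \emph{first job} of server $i$ in block $g$ is its job in the earliest batch $j$ of the block with $i\in S_j$. Let
\[
L_{ig}=\min\{X_{ij},\,(\min(D_j,t)-B_{ij})^+\}
\]
be the service this job receives before time $t$, with $L_{ig}=0$ if there is no such job. We need two facts.

First, \emph{in a complete block at least $k$ first jobs finish by time $t$.} There are $k$ servers that finish a job of the timely batch by time $t$. If for such a server $i$ the first job belongs to an earlier batch $j$ of the block, then $W_{ij}\le t<D_j$. By~\eqref{eq:rec}, that job was not removed, so it finished by time $t$.

Second, all batches in blocks $g,g+1,\dots$ have index at least $g$, and a server works on one job at a time. Hence
\begin{equation}\label{eq:budget}
D_{(m)}\le t\quad\Longrightarrow\quad a_g+\sum_{g'=g}^mL_{ig'}\le t\quad\text{for all $i$ and all $g\le m$.}
\end{equation}

\emph{Trials.} Choose thresholds $0=u_0<u_1<\cdots$ tending to infinity. Trial $v\ge1$ of the first job $(i,j)$ in block $g$ is \emph{opened} if $L_{ig}>u_{v-1}$, and its opening time is then $B_{ij}+u_{v-1}$. It \emph{succeeds} if $X_{ij}\le u_v$. List the opened trials of the block by batch, then by opening time, then by server. A server does not reappear in the list after a success, and the list of a complete block contains at least $k$ successes.

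\begin{lemma}\label{lem:trial}
Condition on $\mathcal G_{g-1}$, on an initial segment of the list with its outcomes, and on the identity $(i,j,v)$ of the next trial. That trial succeeds with probability $P(X\le u_v\mid X>u_{v-1})$.
\end{lemma}

\begin{IEEEproof}
The set $S_j$, the start times in batch $j$, and the event that $(i,j)$ is a first job of block $g$ are determined by $\mathcal F_{j-1}$. On that event, so are $\mathcal G_{g-1}$ and the trials of earlier batches. If $X_{ij}>u_{v-1}$, the value of $X_{ij}$ has no effect on which trials of batch $j$ are opened up to time $B_{ij}+u_{v-1}$, or on the outcomes of those listed before $(i,j,v)$. So any conditioning event of the stated kind is the intersection of $\{X_{ij}>u_{v-1}\}$ with an event independent of $X_{ij}$.
\end{IEEEproof}

\emph{A coin game.} Fix $p\in(0,1)$. A \emph{round} starts from integer levels $w\in\mathbb Z^N$, with all coordinates active. The player repeatedly picks an active coordinate, raises its level by one, and tosses a coin. On heads, which has conditional probability $p$, that coordinate becomes inactive. The round ends at the $k$th head, and the player pays $\phi$ of the final levels. The player may randomize, and may also resign and pay $1$. The strategy \emph{lowest-first} always picks an active coordinate of least level.

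Call $\phi:\mathbb Z^N\to[0,1]$ \emph{regular} if it is symmetric and nondecreasing and satisfies $\phi(w+e_i)\le\phi(w+e_j)$ whenever $w_i\le w_j$, where the $e_i$ are the unit vectors. These are the nondecreasing Schur-convex functions on the lattice~\cite{MOA}. Let $T\phi(w)$ be the expected payment under lowest-first; by symmetry it does not depend on how ties are broken.

\begin{lemma}\label{lem:game}
If $\phi$ is regular, then every strategy has expected payment at least $T\phi(w)$, and $T\phi$ is regular.
\end{lemma}

\begin{IEEEproof}
Let $V(w,A,c)$ be the expected payment under lowest-first when $A$ is the active set and $c\le|A|$ heads are still needed. Thus $V(w,A,0)=\phi(w)$. For $j\in A$ and $c\ge1$ put
\[
P_jV(w,A,c)=pV(w+e_j,A\setminus\{j\},c-1)+(1-p)V(w+e_j,A,c),\qquad\Delta_j=P_jV-V.
\]
Then $\Delta_j=0$ if $j$ is lowest in $A$. We prove that $\Delta_j\ge0$ by induction on $c$.

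For $c=1$, the number of remaining tosses is geometric whatever the player does. Among all ways to add $d$ units to the coordinates in $A$, adding them one at a time to a lowest coordinate minimizes $\phi$. Indeed, if a lowest coordinate receives nothing, moving one added unit to it does not increase $\phi$, and we can then induct on $d$. So $\Delta_j\ge0$.

For $c\ge2$, suppose $j$ is not lowest and $i$ is. After a toss at $j$, the round continues and $i$ is still lowest. The two tosses commute, so at this state $P_jV=P_jP_iV=P_iP_jV$, while $V=P_iV$. Therefore
\[
\Delta_j(w,A,c)=p\,\Delta_j(w+e_i,A\setminus\{i\},c-1)+(1-p)\,\Delta_j(w+e_i,A,c).
\]
The first term is nonnegative by induction. So the finite number $\delta=\inf_w\Delta_j(w,A,c)$ satisfies $\delta\ge\min\{0,(1-p)\delta\}$, which forces $\delta\ge0$.

Under any strategy, $V$ is thus a bounded submartingale, and the round ends almost surely. Resigning costs $1\ge V$. This proves the first assertion.

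The function $T\phi$ is symmetric. It is nondecreasing because a player with lower levels can copy the moves of one with higher levels. Finally, let $i\ne j$ and $w_i\le w_j$. Let player II use lowest-first from $w+e_j$, and let player I start from $w+e_i$ and use the same coins. Player II picks $i$ before ever picking $j$. Until then I copies II, and if the round ends meanwhile, I pays no more than II. When II first picks $i$, player I picks $j$, after which their levels agree. On tails their states are identical, and I copies II from then on. On heads, I copies II but picks $i$ whenever II picks $j$. Their final levels are then $u+de_i$ and $u+de_j$, for some $d\ge0$ and some $u$ with $u_i\le u_j$. The second vector majorizes the first, so I again pays no more. By the first assertion, $T\phi(w+e_i)\le T\phi(w+e_j)$.
\end{IEEEproof}

If $H(u_v)=vh$ for some $h>0$, Lemma~\ref{lem:trial} shows that the list of block $g$, stopped at its $k$th success, is a play of one round with $p=1-e^{-h}$, conditionally on $\mathcal G_{g-1}$. The player picks the server of the next trial, and resigns if the list runs out.

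We also need the outcome of lowest-first. Suppose it starts from levels $b$, and coordinate $i$ would get its head at its $x_i$th toss. Let $d$ be the $k$th smallest of the $b_i+x_i$, and put
\begin{equation}\label{eq:psi}
\Psi_i(b,x)=\max\{b_i,\min(b_i+x_i,d)\}.
\end{equation}
The round makes every available toss that leads to a level below $d$, and none that leads above $d$. So coordinate $i$ ends at $\Psi_i(b,x)$ or $\Psi_i(b,x)-1$.

\begin{proposition}[a single-server lower bound]\label{prop:single}
Let $N\ge n$. Let $\kappa=N-n+1$ if $X$ is heavy-everywhere, or $\kappa=N-k+1$ if $X$ has a log-convex tail. Let $Y_1,Y_2,\dots$ be independent copies of $X_{k:N}$, and define $Q_0=0$ and $Q_m=\max(Q_{m-1},a_m)+\kappa Y_m/n$. Then $Q_m\lest D_{(m)}$ for every policy and every $m$.
\end{proposition}

\begin{IEEEproof}
Let $C_g=\sum_iL_{ig}$ if block $g$ is complete, and $C_g=\infty$ otherwise. We claim that for every $y>0$,
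\begin{equation}\label{eq:work}
P(C_g\le y\mid\mathcal G_{g-1})\le P(\kappa X_{k:N}\le y).
\end{equation}

In the heavy-everywhere case take $\tau=y/\kappa$ and $u_v=v\tau$. By Lemma~\ref{lem:trial}, each trial succeeds with conditional probability at most $P(X\le\tau)$. If $C_g\le y$, the list contains $k$ successes and has length $\sum_i\lceil L_{ig}/\tau\rceil<\kappa+n=N+1$. The probability of at least $k$ successes in the first $N$ trials is at most the probability that a binomial variable with parameters $N$ and $P(X\le\tau)$ is at least $k$. This equals $P(X_{k:N}\le\tau)$.

In the log-convex case $H$ is strictly increasing and $H^{-1}$ is convex. Take $u_v=H^{-1}(vh)$. The function $\psi(v)=u_{(v-1)^+}$ is nondecreasing and convex, so $\phi(w)=\mathbf 1\{\sum_i\psi(w_i)>y\}$ is regular. Play the list from zero levels in $\mathbb Z^N$, never picking the last $N-n$ coordinates. If $C_g\le y$, the player does not resign and ends with $\psi(w_i)\le L_{ig}$ for each server, so the payment is zero.

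Now realize lowest-first with $x_i=\lceil H(X_i)/h\rceil$, where $X_1,\dots,X_N$ are independent copies of $X$. By~\eqref{eq:psi}, at least $N-k+1=\kappa$ coordinates end at level $\lceil H(X_{k:N})/h\rceil-1$ or higher. A zero payment therefore requires $H(X_{k:N})\le H(y/\kappa)+2h$. Lemma~\ref{lem:game} gives
\[
P(C_g\le y\mid\mathcal G_{g-1})\le P\big(H(X_{k:N})\le H(y/\kappa)+2h\big),
\]
and letting $h\to0$ proves~\eqref{eq:work}.

Since $C_g$ is $\mathcal G_g$-measurable, \eqref{eq:work} and successive quantile couplings let us realize the independent variables $Y_g$ so that $\kappa Y_g\le C_g$ for all $g\le m$. If $D_{(m)}\le t$, averaging~\eqref{eq:budget} over the $n$ servers gives
\[
Q_m=\max_{g\le m}\Big(a_g+\frac{\kappa}{n}\sum_{g'=g}^mY_{g'}\Big)\le t.
\]
So $P(D_{(m)}\le t)\le P(Q_m\le t)$, and $t$ was arbitrary.
\end{IEEEproof}

\emph{Cases (a) and (b) of Theorem~\ref{thm:main}.} By~\eqref{eq:split}, send-to-all on $N$ servers of speed $s$ is no slower than a single-server queue with independent service times distributed as $X_{k:N}/s$. Since $1/s\le\kappa/n$, we get $D^*_m\lest Q_m\lest D_{(m)}$.

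\emph{Case (c).} Scale time so that $H(x)=x$, and take $u_v=vh$ and $\alpha_g=\lceil a_g/h\rceil$. Play $m$ rounds in $\mathbb Z^n$, starting from zero. Before round $g$, reactivate all coordinates and raise every level below $\alpha_g$ to $\alpha_g$. The player pays $1$ after resigning, or if some final level exceeds $t/h+m+1$, and pays $0$ otherwise.

The final payment is a regular function. If $\phi$ is regular, so is $w\mapsto\phi(\max(w,\alpha))$, with the maximum taken coordinatewise. Backward induction with Lemma~\ref{lem:game} therefore shows that using lowest-first in every round is optimal.

Use the list of block $g$ as the play in round $g$. If $D_{(m)}\le t$, the player never resigns. By~\eqref{eq:budget}, coordinate $i$ then ends at a level no higher than
\[
\max_{g\le m}\Big(\alpha_g+\sum_{g'=g}^m\lceil L_{ig'}/h\rceil\Big)\le t/h+m+1,
\]
so the payment is zero.

Next, realize lowest-first with $x_i=\lceil X^*_{ig}/h\rceil$ in round $g$, where the $X^*_{ig}$ are the service times of send-to-all. By~\eqref{eq:rec}, the vector $(W^*_{ig})_i$ equals $\Psi\big((B^*_{ig})_i,(X^*_{ig})_i\big)$. The map $\Psi$ is positively homogeneous and is $1$-Lipschitz in each argument for the maximum norm. So the distance between the levels and $(W^*_{ig}/h)_i$ grows by at most $3$ per round: one unit each for rounding $a_g$, rounding the service times, and the last toss. By~\eqref{eq:star}, the largest final level is at least $D^*_m/h-3m$. Hence
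\[
P(D_{(m)}\le t)\le P\big(D^*_m\le t+(4m+1)h\big).
\]
Letting $h\to0$ finishes the proof of Theorem~\ref{thm:main}, for distributed policies as well.\hfill$\blacksquare$

\emph{Corollary~\ref{cor:convex}.} At least $m$ batches have left by time $t$ exactly when $D_{(m)}\le t$. This gives the first assertion. If $a_j\le a_{j'}$ and $D_j>D_{j'}$, exchanging $D_j$ and $D_{j'}$ does not increase $\sum_jf(D_j-a_j)$, by convexity. So this sum is at least $\sum_jf(D_{(j)}-a_j)$, and we apply $D^*_j\lest D_{(j)}$ to each term.\hfill$\blacksquare$

\emph{Corollary~\ref{cor:poisson}.} Let $Y=X_{k:n}$. Apply~\eqref{eq:split} to send-to-all, and Proposition~\ref{prop:single} with $N=n$ to the competitor. The two average latencies are bounded, from above and below respectively, by those of M/G/1 queues with service times $Y$ and $\theta Y$. By the Pollaczek--Khinchine formula, these converge to
\[
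EY+\frac{\lambda EY^2}{2(1-\rho)}\qquad\text{and}\qquad\theta EY+\frac{\lambda\theta^2EY^2}{2(1-\theta\rho)}.
\]
Compare the two expressions term by term. Both corollaries hold for distributed policies, so Theorem~\ref{thm:dist} is proved as well.\hfill$\blacksquare$

\subsection{Hazard accounting for the counterexamples}
In both constructions a fixed number $M$ of batches arrive at time $0$, and $H=(k/n)\Lambda$, where $\Lambda$ is a fixed positive multiple of a function from Proposition~\ref{prop:haz}. We let $n\to\infty$ with $k/n\to0$. Every $|S_j|$ is deterministic and at least a fixed positive fraction of $n$. Put
\[
Z_j=\frac1n\sum_i\Lambda(\ell_{ij}).
\]

\begin{lemma}\label{lem:acc}
The $Z_j$ are independent, and each is distributed as the average of $k$ independent unit exponentials. All $D_j$ and $W_{ij}$ are bounded by one random variable $R$ whose second moment stays bounded as $n\to\infty$. Consequently, any $O(k)$ servers contribute $o_P(1)$ to $Z_j$, where $o_P(1)$ tends to zero in probability.
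\end{lemma}

\begin{IEEEproof}
Condition on $\mathcal F_{j-1}$. The $H(X_{ij})$ are independent unit exponentials. As batch $j$ is served, follow the sum over its jobs of $H(\text{service received})$. Initially, and after each completion, the unused parts of $H(X_{ij})$ for the unfinished jobs are independent unit exponentials. Until the next completion they are used up along known continuous paths. So the sum grows by more than $y$ before that completion with probability $e^{-y}$. At the $k$th completion the sum equals $kZ_j$, which proves the first assertion.

Let $R_j$ be the $k$th smallest of $(X_{ij})_{i\in S_j}$. By~\eqref{eq:rec}, we can take $R=\sum_jR_j$. As an exponential order statistic, $H(R_j)$ is stochastically at most $kZ_j/(|S_j|-k+1)$. Since $\Lambda(x)$ is at least a constant times $x$, the variable $R_j$ is stochastically at most a constant times $Z_j$, and $EZ_j^2\le2$. Finally, $O(k)$ servers contribute at most $O(k/n)\Lambda(R)$ to $Z_j$.
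\end{IEEEproof}

The bound on $R$ also lets us pass from convergence in distribution to convergence of means.

\subsection{Proof of Theorem~\ref{thm:fixed} (degree $3n/4$ can beat degree $n$)}
Let $\sigma=k^{-1/2}$, let $Z$ be distributed as $Z_1$, and put
\[
p_0=P(|Z-1|>13\sigma)>0,\qquad p_1=\min_{\pm}P\big(12\sigma\le\pm(Z-1)\le\tfrac1{10}\big).
\]
As $k\to\infty$, the central limit theorem gives $p_0\to2\bar\Phi(13)$ and $p_1\to\bar\Phi(12)$, where $\bar\Phi$ is the standard normal tail. Since $\bar\Phi(12)\ge e^{12}\bar\Phi(13)$, we can fix $k$ with $\sigma\le1/100$ and $p_1\ge40p_0$. Take $\Lambda(x)=x+\omega(x)$, and let $n\to\infty$ through multiples of $4$, with $k$ and $M$ fixed.

\emph{Degree $n$.} By~\eqref{eq:star}, all but $2k$ servers spend exactly $D^*_j-D^*_{j-1}$ on batch $j$. So $\Lambda(D^*_j-D^*_{j-1})=Z_j+o_P(1)$. If $|Z-1|\le13\sigma$, then $\Lambda^{-1}(Z)=Z$. In all cases $\Lambda^{-1}(Z)\ge Z-\sigma$. Hence
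\begin{equation}\label{eq:all}
\lim_{n\to\infty}ED^*_m=mE\Lambda^{-1}(Z)\ge m(1-\sigma p_0).
\end{equation}

\emph{Degree $3n/4$: the limit.} Put $T_0=\xi_0=0$, $\xi_j=D_j-T_{j-1}$ and $T_j=T_{j-1}+\xi_j^+$. We claim that, with probability tending to one, $3n/4+O(1)$ servers have $W_{ij}=T_j$ and another $n/4+O(1)$ have $W_{ij}=T_j-|\xi_j|$.

This holds for $j=0$. If it holds for $j-1$, then up to $O(1)$ servers, batch $j$ is given the lower group and $n/2$ servers of the upper group. At most $k$ of them finish their jobs. So
\[
Z_j=\tfrac14\Lambda\big((|\xi_{j-1}|+\xi_j)^+\big)+\tfrac12\Lambda(\xi_j^+)+o_P(1).
\]
The law of $Z_j$ is fixed and has no atom at $0$, so $\xi_j>-|\xi_{j-1}|$ with probability tending to one. If $\xi_j\ge0$, the chosen servers that do not finish become free at $D_j=T_j$, and those not chosen stay at $T_j-\xi_j$. If $\xi_j<0$, the lower group moves to $D_j=T_j-|\xi_j|$, apart from those that finish, and the upper group stays at $T_j$. This proves the claim.

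Since $\Lambda$ is continuous, strictly increasing and unbounded, it follows that $(\xi_j)_{j\le M}$ converges in distribution to the sequence defined by $x_0=0$, $x_j\ge-|x_{j-1}|$ and
\begin{equation}\label{eq:lim}
Z_j=\tfrac14\Lambda(|x_{j-1}|+x_j)+\tfrac12\Lambda(x_j^+).
\end{equation}
As $D_m\le T_m\le R$, we get $\limsup_nED_m\le t_m:=\sum_{j\le m}Ex_j^+$. The numbers $t_m$ do not depend on $M$.

\emph{Degree $3n/4$: bounding $t_m$.} Since $\Lambda(x)\ge x$, equation~\eqref{eq:lim} gives
\begin{equation}\label{eq:xplus}
x_j^+\le\tfrac13(4Z_j-|x_{j-1}|)^+.
\end{equation}
Together with $x_j\ge-|x_{j-1}|$, this gives $|x_m|\le\frac43\max_{j\le m}Z_j$, so $E|x_m|=o(m)$. Now sum~\eqref{eq:lim} over $j\le m$. The linear part of $\Lambda$ contributes $\sum_jx_j^+-|x_m|/4$. Taking expectations,
\begin{equation}\label{eq:tm}
t_m\le m-\tfrac12\sum_{j\le m}E\omega(x_j^+)+o(m).
\end{equation}

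Condition on $y=|x_{j-1}|$, which is independent of $Z_j$, and suppose $y\le2$ and $|Z_j-1|\le1/10$. Then $x_j>0$, because $\Lambda(y)/4<Z_j$. Since $0\le\omega\le\sigma$, equation~\eqref{eq:lim} gives
\[
u-\sigma\le x_j\le u,\qquad\text{where}\quad u=1+\tfrac43(Z_j-1)+\tfrac13(1-y).
\]
In particular $x_j\in[\frac12,\frac32]$. If also $|Z_j-1|\ge12\sigma$, with $Z_j>1$ when $y\le1$ and $Z_j<1$ when $y>1$, then $|u-1|\ge16\sigma$. In that case $\operatorname{dist}(x_j,\mathcal W)\ge2\sigma$, so $\omega(x_j)=\sigma$. Therefore
\[
E\omega(x_j^+)\ge\sigma p_1P(|x_{j-1}|\le2).
\]

Let $\pi_m$ be the average of $P(|x_{j-1}|\le2)$ over $j\le m$. If $\pi_m\ge1/10$, then~\eqref{eq:tm} and $p_1\ge40p_0$ give
\begin{equation}\label{eq:win}
t_m\le m(1-2\sigma p_0)+o(m).
\end{equation}
If $\pi_m<1/10$, use~\eqref{eq:xplus} and $\frac13E(4Z-2)^+\le\frac23+\frac43\sigma\le0.7$. This gives $t_m\le m(0.7+\frac43\pi_m)\le0.85m$, so~\eqref{eq:win} holds again.

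Choose $M$ so large that $\sum_{m\le M}t_m<\sum_{m\le M}m(1-\sigma p_0)$, and then choose $n$ large. By~\eqref{eq:all}, degree $3n/4$ has the smaller average latency.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:sharp} (the allowance is necessary)}
Take $\Lambda=\gamma G$ with $\gamma\nu<1$; the constants $\gamma$ and $\eta$ are chosen below. Let $n=k^2$ and $k\to\infty$, through values for which the group sizes below are integers. Then $Z_j\to1$ in probability. We write ``whp'' for ``with probability tending to one''.

\emph{Send-to-all.} First take unit speed and $\lfloor\nu n\rfloor$ servers. By~\eqref{eq:star}, all but $k-1$ servers spend at most $D^*_j-D^*_{j-1}$ on batch $j$. If this difference is at most $1$, then $Z_j\le\gamma\nu+o_P(1)$, because $G(1)=1$. So whp every difference exceeds $1$. All arrivals are at time $0$, so speed $s$ divides all times by $s$. Hence
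\begin{equation}\label{eq:slow}
\liminf_{k\to\infty}ED^*_m\ge m/s.
\end{equation}

\emph{A criterion for the competitor.} Suppose $S_j$ is a union of finitely many disjoint groups, where group $l$ has $f_ln$ servers that are whp through with earlier batches by a fixed time $w_l\le x$. If
\begin{equation}\label{eq:crit}
\textstyle\sum_lf_l\,\Lambda(x-w_l)>1,
\end{equation}
then whp $D_j\le x$, and so all of $S_j$ is through with batch $j$ by time $x$. Indeed, if $D_j>x$, each server of group $l$ spends at least $x-w_l$ on the batch, apart from at most $k$ servers in total. Then $Z_j$ is at least the left side of~\eqref{eq:crit} minus $o(1)$, which has probability tending to zero.

\emph{Case (a).} Choose $\gamma\in(1/2,1/\nu)$, a rational $\beta<1$ with $2\beta\gamma>1$, an integer $J$ with $(1-\beta)\gamma J>1$, and $\eta=1/(2J)$. In each cycle of $J+1$ batches, send $J$ batches to a fixed set of $\beta n$ servers, and send the last batch to the remaining servers. We have $G(1+\eta)=2$ and $G(J)=J$. By~\eqref{eq:crit}, whp the first set needs at most $1+\eta$ per batch, and the second needs at most $J$. Each cycle thus takes at most $J+\frac12$, and
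\[
\limsup_{k\to\infty}ED_m\le\big(J+\tfrac12\big)\big\lceil m/(J+1)\big\rceil .
\]

\emph{Case (b).} Choose an integer $K>2s$, a number $\gamma\in(1-2^{-K},1)$, and $\eta=1/K$. Put $\beta_l=(1-2^{-l})/(1-2^{-K})$ for $0\le l\le K$. In each cycle of $K$ batches, send the $l$th batch to the first $\beta_ln$ servers.

Suppose that whp all servers are through with earlier cycles by time $u$. We show by induction on $l$ that whp the first $\beta_ln$ servers are through with the $l$th batch by time $u+1+l\eta$. Of these servers, $\beta_{l-1}n$ are available by time $u+1+(l-1)\eta$, and the others by time $u$. Since $G(\eta)=1$ and $G(1+l\eta)\ge2$, the left side of~\eqref{eq:crit} is at least
\[
\gamma\big(\beta_{l-1}+2(\beta_l-\beta_{l-1})\big)=\frac{\gamma}{1-2^{-K}}>1.
\]
So the cycle ends by time $u+2$, and $\limsup_kED_m\le2\lceil m/K\rceil$.

In both cases the bound on $ED_m$ grows linearly in $m$ with slope less than $1/s$. Choose $M$ so large that its sum over $m\le M$ is less than $\sum_{m\le M}m/s$, and then choose $k$ large. By~\eqref{eq:slow}, the periodic policy has the smaller average latency.\hfill$\blacksquare$

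\end{document}
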